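\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\OPT}{\textnormal{OPT}}
\newcommand{\Reg}{\textnormal{Reg}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}

\title{A Short Proof of Optimal Strong Regret and Violation\\ in Constrained MDPs via Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online learning in \emph{constrained MDPs} under the \emph{strong} notions of regret and constraint violation, which forbid cancellations between episodes.
\citet{stradi} showed that an efficient primal-dual policy optimization algorithm can keep both at $\Ot(\sqrt{T})$.
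Their proof treats the two metrics separately, and it relies on strong duality, on a learner for adversarial MDPs with bandit feedback, and on a concentration theorem for occupancy measures.
We give a proof that needs none of these.
It consists of three short lemmas, it bounds the two metrics with one inequality, and its only external tool is the Hoeffding--Azuma inequality.
The algorithm is simpler as well, since its primal step is plain exponential weights.
With horizon $L$ and $m$ constraints, the bounds improve by a factor $Lm$ for the regret and $L^2m$ for the violation.
The same argument reduces both guarantees of the original algorithm to the regret of its subroutine.
\end{abstract}

\section{Introduction}

A \emph{Markov decision process} (MDP) describes an agent that collects rewards by acting in a random environment.
Often the agent must also respect some limits, such as a budget or a tolerated risk of collision.
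\emph{Constrained MDPs} (CMDPs) express these limits as thresholds on expected costs \citep{altman}.

When an unknown CMDP is played for $T$ episodes, the learner is judged by its \emph{regret} against the best feasible policy and by its \emph{constraint violation}.
The \emph{weak} versions of these metrics add up signed errors, so alternating between reckless and overcautious policies can score well.
The \emph{strong} versions add up positive parts, which rules this behavior out.

\citet{efroni} obtained $\Ot(\sqrt T)$ strong bounds by solving a linear program in every episode.
With the much cheaper updates of policy optimization, \citet{muller} reached $\Ot(T^{0.93})$.
\citet{stradi} then closed the gap.
Their main result is that an efficient primal-dual policy optimization algorithm, given the Slater margin $\rho$, attains with high probability strong regret and strong violation
\begin{equation}\label{eq:old}
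R_T\le \Ot\Big(\frac{L^3m}{\rho}|X|\sqrt{|A|T}+\frac{L^5m}{\rho}\Big),
\qquad
V_T\le \Ot\Big(L^3m|X|\sqrt{|A|T}+L^5m\Big),
\end{equation}
where $X$ and $A$ are the state and action spaces.
Although the environment is stochastic, their proof goes through the theory of adversarial MDPs with bandit feedback \citep{jin,luo}.
This suggests a question:
\begin{center}
\emph{Can the \textbf{optimal strong} bounds for policy optimization be proved \textbf{from first principles}?}
\end{center}
We show that they can, using two observations.
First, the objective of the primal player changes adversarially only through the multipliers, and the learner chooses those itself.
It can therefore evaluate the reward and each cost separately, at all state-action pairs, and run exponential weights with \emph{full information}.
The guarantee of that method holds for every sequence of losses, however the multipliers are chosen.
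Second, mixing the current policy with a strictly feasible one gives a single inequality that controls the positive parts of regret and violation together.

Theorem~\ref{thm:main} establishes \eqref{eq:old}, with sharper bounds, in the same model and with the same inputs, for a simplified algorithm.
Theorem~\ref{thm:cpd} applies the argument to the original algorithm, \texttt{CPD-PO}, up to the subroutine guarantee that \citet{stradi} import.
The proof of Theorem~\ref{thm:main} does not depend on it.

\section{Related Works}

The closest work is \citep{stradi}.
We keep two of its ideas: the dual player best responds to optimistic cost estimates, and the multiplier exceeds $L/\rho$ so that the surplus pays for the violation.

The other ingredients are also known, and our contribution is the short route through them.
Exponential weights \citep{freund} on truncated optimistic $Q$-functions, and its analysis through Identity~\eqref{eq:tele}, are due to \citet{cai} and \citet{shani}.
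\citet{efroni} brought this technique to CMDPs and obtained weak bounds.
Lemma~\ref{lem:lag} is an exact penalty argument in the tradition of \citet{zangwill}.
Mixing with a strictly feasible policy is a standard device (see, \emph{e.g.}, \citealp{liu}), and \citet{xu} also update on one violated constraint at a time.
The union bound in Lemma~\ref{lem:conf} is that of \citet{weissman}.

Other works on strong metrics pursue different goals.
\citet{kitamura} and \citet{zuo} use regularization to get last-iterate guarantees, with strong regret $\Ot(T^{6/7})$ and $\Ot(T^{5/6})$, respectively.
\citet{zhu} allow adversarial constraints and drop Slater's condition, but they optimize over occupancy measures.
The model-free method \texttt{APMPO} \citep{apmpo} is reported to attain near-optimal strong bounds with function approximation.
We know it only from its conference summary, so we cannot say which ingredients it shares with our proof.

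\section{Preliminaries}

This section recalls the model of \citet{stradi}.
We write $[n]\coloneqq\{1,\dots,n\}$ and $[y]^+\coloneqq\max\{0,y\}$.

\subsection{Constrained Markov Decision Processes}

The finite state space $X$ is split into layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$, so that $L\le|X|$.
The action space $A$ is finite.
Playing $a$ at $x\in X_k$ leads to $x'\in X_{k+1}$ with probability $P(x'|x,a)$.
Each pair $(x,a)$ with $x\neq x_L$ has a mean reward $r(x,a)\in[0,1]$ and mean costs $g_i(x,a)\in[0,1]$, for $i\in[m]$.
The thresholds $\alpha_i\in[0,L]$ are known.

A policy $\pi$ assigns a distribution $\pi(\cdot|x)$ over actions to each state.
For a function $v$ on pairs and a function $w$ on states, let
\[
V^\pi(v)\coloneqq\mathbb{E}_{\pi,P}\Big[\sum_{k=0}^{L-1}v(x_k,a_k)\Big],
\qquad
(Pw)(x,a)\coloneqq\sum_{x'}P(x'|x,a)\,w(x').
\]
A function on states is also read as a function on pairs that ignores the action.
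To treat rewards and costs alike, we set $c_0\coloneqq1-r$ and $c_i\coloneqq g_i$ for $i\in[m]$.

\subsection{Offline Optimization in CMDPs}

A policy is \emph{feasible} if $V^\pi(g_i)\le\alpha_i$ for all $i\in[m]$.
Let $\pi^*$ maximize $V^\pi(r)$ among feasible policies, and let $\OPT\coloneqq V^{\pi^*}(r)\le L$.

\begin{assumption}[Slater's condition]\label{ass:slater}
The margin $\rho\coloneqq\max_\pi\min_{i\in[m]}\big(\alpha_i-V^\pi(g_i)\big)$ is positive.
\end{assumption}

We assume this throughout, and we let $\pi^\circ$ attain the maximum. Note that $\rho\le L$.

\subsection{Online Learning in Episodic CMDPs}

The learner knows none of $P$, $r$, and $g_i$.
In episode $t\in[T]$ it selects a policy $\pi_t$ based on earlier episodes.
The environment draws fresh $[0,1]$-valued reward and cost vectors from fixed distributions with means $r$ and $g_i$.
The learner follows $\pi_t$ and sees only its trajectory and the rewards and costs along it.
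The \emph{strong regret} and the \emph{strong violation} are
\[
R_T\coloneqq\sum_{t=1}^T\big[\OPT-V^{\pi_t}(r)\big]^+,
\qquad
V_T\coloneqq\max_{i\in[m]}\sum_{t=1}^T\big[V^{\pi_t}(g_i)-\alpha_i\big]^+.
\]

\section{Parameters Estimation}\label{sec:est}

Let $N_t(x,a)$ count the visits to $(x,a)$ \emph{before} episode $t$.
Let $\widehat r_t$, $\widehat g_{t,i}$, and $\widehat P_t$ be the empirical averages over those visits, all equal to zero at unvisited pairs.
Put $\widehat c_{t,0}\coloneqq1-\widehat r_t$ and $\widehat c_{t,i}\coloneqq\widehat g_{t,i}$.
Given $\delta\in(0,1)$, define
\[
\iota\coloneqq\ln\frac{8(m+1)|X||A|T}{\delta},
\qquad
B\coloneqq\iota L|X|\sqrt{|A|T},
\qquad
b_t(x,a)\coloneqq L\sqrt{\frac{\iota\,|X_{k+1}|}{N_t(x,a)+1}}\quad\text{for }x\in X_k.
\]
The bonus $b_t$ covers rewards, costs, and transitions at once.
The next lemma, proved in Appendix~\ref{app:conf}, is the only probabilistic step towards Theorem~\ref{thm:main}.

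\begin{lemma}\label{lem:conf}
For any learner, with probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
\item[(a)] For all $t\in[T+1]$, $0\le i\le m$, $0\le k<L$, and $w:X_{k+1}\to[0,L-1]$,
\[
\big|(\widehat c_{t,i}+\widehat P_tw)-(c_i+Pw)\big|\le b_t\quad\text{on }X_k\times A.
\]
\item[(b)] $\sum_{t=1}^TV^{\pi_t}(b_t)\le3B$.
\end{enumerate}
\end{lemma}

\section{A Simpler Primal-Dual Algorithm}

We now describe \emph{best-response policy optimization} (\texttt{BR-PO}).

\subsection{The \texttt{BR-PO} Algorithm}

\begin{algorithm}[H]
\caption{Best-Response Policy Optimization (\texttt{BR-PO})}\label{alg:main}
\begin{algorithmic}[1]
\Require $T$, $\rho$, $\delta$
\State $\Lambda\gets2L/\rho$, \quad $\eta\gets1/\big((1+\Lambda)L\sqrt T\big)$, \quad $\pi_1\gets$ uniform policy
\For{$t=1,\dots,T$}
\State For $i=0,\dots,m$, start from $W_{t,i}(x_L)=0$ and compute, backwards through the layers,\label{line:eval}
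\[
Q_{t,i}=\big[\widehat c_{t,i}+\widehat P_tW_{t,i}-b_t\big]^+,
\qquad
W_{t,i}(x)=\sum_a\pi_t(a|x)\,Q_{t,i}(x,a),
\qquad
z_{t,i}=W_{t,i}(x_0)
\]
\State $(\lambda_{t,0},\dots,\lambda_{t,m})\gets(1,0,\dots,0)$
\State Pick $j\in\argmax_{i\in[m]}(z_{t,i}-\alpha_i)$, and set $\lambda_{t,j}\gets\Lambda$ if $z_{t,j}>\alpha_j$\label{line:dual}
\State Play $\pi_t$ and update the estimates of Section~\ref{sec:est}
\State $\pi_{t+1}(a|x)\propto\pi_t(a|x)\exp\big(-\eta\sum_{i=0}^m\lambda_{t,i}Q_{t,i}(x,a)\big)$ for all pairs $(x,a)$\label{line:primal}
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} first computes an optimistic estimate $z_{t,i}$ of each value $V^{\pi_t}(c_i)$ (Line~\ref{line:eval}).
The dual player puts weight $\Lambda$ on the constraint that looks most violated, if any looks violated (Line~\ref{line:dual}).
The primal player then takes one closed-form step at each state (Line~\ref{line:primal}).
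An episode takes $\mathcal O(m|X|^2|A|)$ operations, and no program over occupancy measures is solved.

\subsection{Algorithm Comparison with \citep{efroni} and \citep{stradi}}

\texttt{BR-PO} has the primal step of \texttt{OptPrimalDual-CMDP} \citep{efroni}, but it replaces the dual gradient step by a best response.

\texttt{CPD-PO} \citep{stradi} also best responds, giving weight $(L+1)/\rho$ to every constraint that looks violated.
However, it passes the resulting Lagrangian loss to its primal learner only along the sampled trajectory.
That learner, \texttt{PO-DB} \citep{luo}, must then handle bandit feedback through importance weights, upper occupancy bounds, and dilated bonuses.
In \texttt{BR-PO}, the dynamic program that serves the dual step also supplies the primal losses at every pair, so this machinery is not needed.

\section{Theoretical Analysis}\label{sec:theory}

Section~\ref{sec:lag} bounds the two errors of one episode by an estimated Lagrangian gap.
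Section~\ref{sec:primal} bounds the sum of these gaps, and Section~\ref{sec:final} concludes.
The omitted proofs are in Appendix~\ref{app:proofs}.

\subsection{One Inequality for the Lagrangian}\label{sec:lag}

The first result is deterministic and does not refer to any algorithm.

\begin{lemma}\label{lem:lag}
Given a policy $\pi$, let $\Delta\coloneqq\OPT-V^\pi(r)$ and $u\coloneqq\max_{i\in[m]}[V^\pi(g_i)-\alpha_i]^+$.
Suppose that $V^\pi(c_i)\le z_i+\varepsilon$ for $0\le i\le m$, where $\varepsilon\ge0$.
Let $\Lambda\ge L/\rho$, $\lambda_0=1$, and $\lambda_1,\dots,\lambda_m\ge0$ satisfy
\begin{equation}\label{eq:br}
\sum_{i=1}^m\lambda_i(z_i-\alpha_i)\ge\Lambda\max_{i\in[m]}[z_i-\alpha_i]^+.
\end{equation}
Then
\[
[\Delta]^++\Big(\Lambda-\frac L\rho\Big)u\;\le\;\sum_{i=0}^m\lambda_i\big(z_i-V^{\pi^*}(c_i)\big)+(1+\Lambda)\varepsilon.
\]
\end{lemma}

The reason is that a violation of size $u$ can be repaired by mixing in a fraction at most $u/\rho$ of $\pi^\circ$.
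Hence $\pi$ beats $\OPT$ by at most $Lu/\rho$.
A share $L/\rho$ of the multiplier thus turns $\Delta$ into $[\Delta]^+$, and the rest is left to control $u$.
The right-hand side contains no positive parts, so an ordinary regret bound suffices to sum it.

\subsection{Primal Algorithm}\label{sec:primal}

The next lemma supplies both the error $\varepsilon$ and that regret bound.

\begin{lemma}\label{lem:primal}
If the event in Lemma~\ref{lem:conf}(a) occurs, then Algorithm~\ref{alg:main} satisfies:
\begin{enumerate}
\item[(a)] $V^{\pi_t}(c_i)\le z_{t,i}+2V^{\pi_t}(b_t)$ for all $t\in[T]$ and $0\le i\le m$;
\item[(b)] $\sum_{t=1}^T\sum_{i=0}^m\lambda_{t,i}\big(z_{t,i}-V^{\pi^*}(c_i)\big)\le(1+\Lambda)B$.
\end{enumerate}
\end{lemma}

Both parts come from one telescoping identity, applied to $\pi_t$ and to $\pi^*$.
About the multipliers, the proof uses only that they are nonnegative and sum to at most $1+\Lambda$.

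\subsection{Regret and Violation}\label{sec:final}

The main theorem follows by adding up.

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\[
R_T\le21\,\iota\,\frac{L^2}{\rho}|X|\sqrt{|A|T}
\qquad\text{and}\qquad
V_T\le21\,\iota\,L|X|\sqrt{|A|T}.
\]
In particular, it satisfies both bounds in \eqref{eq:old}.
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:conf}.
Line~\ref{line:dual} gives \eqref{eq:br} with equality.
By Lemma~\ref{lem:primal}(a), we may apply Lemma~\ref{lem:lag} to $\pi_t$ with $\varepsilon=2V^{\pi_t}(b_t)$.
Summing over $t$ and using Lemmas~\ref{lem:primal}(b) and~\ref{lem:conf}(b), we get
\[
R_T+\frac L\rho V_T\le(1+\Lambda)B+6(1+\Lambda)B\le21\,\frac L\rho\,B,
\]
since $1+\Lambda\le3L/\rho$. Both terms on the left are nonnegative.
\end{proof}

Lemmas~\ref{lem:conf} and~\ref{lem:lag} also cover the unmodified \texttt{CPD-PO}, whose definition is recalled in Appendix~\ref{app:cpd}.

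\begin{theorem}\label{thm:cpd}
Let $\ell_t$ be the losses that \texttt{CPD-PO} builds for its subroutine, and let $\Reg_T\coloneqq\sum_{t=1}^T\big(V^{\pi_t}(\ell_t)-V^{\pi^*}(\ell_t)\big)$.
With probability at least $1-2\delta$, \texttt{CPD-PO} satisfies
\[
R_T+\frac1\rho V_T\le\Reg_T+90\,\frac{Lm}{\rho}\,B.
\]
\end{theorem}

For losses in $[0,1]$, the regret of \texttt{PO-DB} is $\Ot(L^2|X|\sqrt{|A|T}+L^4)$ with probability $1-\mathcal O(\delta)$ \citep[Theorem~4.1]{luo}.
\citet{stradi} bound $\Reg_T$ by this quantity times the range $\mathcal O(Lm/\rho)$ of $\ell_t$.
With the same substitution, Theorem~\ref{thm:cpd} gives exactly \eqref{eq:old} for \texttt{CPD-PO}.
This substitution carries a caveat: \citet{luo} state their theorem for losses fixed in advance, whereas $\ell_t$ depends on the data, including episode $t$.
We do not prove that their theorem extends to this case.
Theorems~\ref{thm:main} and~\ref{thm:cpd}, as stated, do not use it.

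\appendix

\section*{Appendix}

The proofs are arranged in two parts.
\begin{itemize}
\item Appendix~\ref{app:conf} proves Lemma~\ref{lem:conf}.
\item Appendix~\ref{app:proofs} proves Lemmas~\ref{lem:lag} and~\ref{lem:primal}, which completes the proof of Theorem~\ref{thm:main}. It then treats \texttt{CPD-PO}.
\end{itemize}

\section{Confidence Intervals}\label{app:conf}

We use the Hoeffding--Azuma inequality \citep{hoeffding,azuma}: if $Y_1,\dots,Y_n\in[0,D]$ are adapted to a filtration $(\mathcal F_j)$, then for every $y>0$,
\[
\mathbb P\Big(\Big|\sum_{j=1}^n\big(Y_j-\mathbb E[Y_j\mid\mathcal F_{j-1}]\big)\Big|>y\Big)\le2e^{-2y^2/(nD^2)}.
\]

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
(a) At an unvisited pair, the left-hand side is at most $L\le b_t$.
Now fix $(x,a)\in X_k\times A$, an index $i$, and a number of visits $n\in[T]$, and let $s\coloneqq|X_{k+1}|$.
The left-hand side is convex in $w$, so it suffices to consider the at most $2^s$ vertices of the cube $[0,L-1]^s$.

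Fix a vertex $w$. At each visit to $(x,a)$, record the sampled value of $c_i$ plus $w$ of the next state.
These records, padded with fresh samples after the last visit, are i.i.d.\ in $[0,L]$ with mean $(c_i+Pw)(x,a)$.
The average of the first $n$ deviates from the mean by more than $L\sqrt{\iota s/(n+1)}$ with probability at most $2e^{-2\iota sn/(n+1)}\le2e^{-\iota s}$.
Summing over vertices gives $2(2e^{-\iota})^s\le4e^{-\iota}$.
Summing over $x,a,i,n$ then gives at most $\delta/2$.

(b) Let $Y_t\in[0,L|X|\sqrt\iota\,]$ be the sum of $b_t$ along the trajectory of episode $t$.
Its mean given the earlier episodes is $V^{\pi_t}(b_t)$.
Hence, except with probability $2e^{-2\iota}\le\delta/2$,
\[
\sum_tV^{\pi_t}(b_t)\le\sum_tY_t+\iota L|X|\sqrt T\le\sum_tY_t+B.
\]
Each layer is visited $T$ times in total.
Using $\sum_{n=1}^Nn^{-1/2}\le2\sqrt N$, then Cauchy--Schwarz, then AM--GM,
\[
\sum_tY_t
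\le2L\sum_{k=0}^{L-1}\sqrt{\iota|X_{k+1}|}\sum_{(x,a)\in X_k\times A}\sqrt{N_{T+1}(x,a)}
\le2L\sqrt{\iota|A|T}\sum_{k=0}^{L-1}\sqrt{|X_k||X_{k+1}|}
\le2B.\qedhere
\]
\end{proof}

\section{Proofs Omitted from Section~\ref{sec:theory}}\label{app:proofs}

\subsection{The Lagrangian Inequality}

\begin{proof}[Proof of Lemma~\ref{lem:lag}]
Let $q(x,a)$ be the average of the probabilities that $\pi$ and $\pi^\circ$ visit $(x,a)$, with weights $\frac{\rho}{\rho+u}$ and $\frac{u}{\rho+u}$.
By linearity, $\sum_aq(x_0,a)=1$ and $\sum_aq(x',a)=\sum_{x,a}q(x,a)P(x'|x,a)$ for $x'\ne x_0,x_L$.
By induction on layers, the policy $\pi'(a|x)\propto q(x,a)$, arbitrary where $q(x,\cdot)=0$, has visit probabilities $q$.

This policy is feasible, since $V^{\pi'}(g_i)-\alpha_i\le(\rho u-u\rho)/(\rho+u)=0$.
Hence $\OPT\ge V^{\pi'}(r)\ge\frac{\rho}{\rho+u}V^\pi(r)$, which rearranges to $-\Delta\le u\,\OPT/\rho\le Lu/\rho$.
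Thus $[\Delta]^+\le\Delta+Lu/\rho$.
Since $\Delta=V^\pi(c_0)-V^{\pi^*}(c_0)$, we obtain
\[
[\Delta]^++\Big(\Lambda-\frac L\rho\Big)u
\le\Delta+\Lambda u
\le z_0-V^{\pi^*}(c_0)+\Lambda\max_{i\in[m]}[z_i-\alpha_i]^++(1+\Lambda)\varepsilon.
\]
To finish, apply \eqref{eq:br} and then $\alpha_i\ge V^{\pi^*}(c_i)$.
\end{proof}

\subsection{Primal Regret}

If $W(x_L)=0$, then $V^\pi(PW-W)$ telescopes to $-W(x_0)$.
So, for every policy $\pi$ and all functions $c$ and $Q$ on pairs,
\begin{equation}\label{eq:tele}
V^\pi(c)-W(x_0)=V^\pi(c+PW-Q)+V^\pi(Q-W).
\end{equation}
The last term vanishes when $W(x)=\sum_a\pi(a|x)Q(x,a)$ for all $x\neq x_L$.

\begin{proof}[Proof of Lemma~\ref{lem:primal}]
By backward induction, $Q_{t,i}$ and $W_{t,i}$ lie in $[0,L-k]$ on layer $k$, so Lemma~\ref{lem:conf}(a) applies to $W_{t,i}$.
With $y\coloneqq c_i+PW_{t,i}$, it places $\widehat c_{t,i}+\widehat P_tW_{t,i}-b_t$ in $[y-2b_t,\,y]$.
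As $y\ge0$, the positive part lies in the same interval. That is,
\begin{equation}\label{eq:res}
0\le c_i+PW_{t,i}-Q_{t,i}\le2b_t.
\end{equation}
Part (a) follows from \eqref{eq:tele} with $\pi=\pi_t$ and the upper bound in \eqref{eq:res}.

For (b), Identity~\eqref{eq:tele} with $\pi=\pi^*$ and the lower bound in \eqref{eq:res} give
\begin{equation}\label{eq:adv}
\sum_{t=1}^T\sum_{i=0}^m\lambda_{t,i}\big(z_{t,i}-V^{\pi^*}(c_i)\big)\le V^{\pi^*}\Big(\sum_{t=1}^T(W_t-Q_t)\Big),
\end{equation}
where $Q_t\coloneqq\sum_{i=0}^m\lambda_{t,i}Q_{t,i}$ and $W_t\coloneqq\sum_{i=0}^m\lambda_{t,i}W_{t,i}$.
We have $0\le\eta Q_t\le1/\sqrt T$, and $e^{-v}\le1-v+v^2$ for $v\ge0$.
So the normalizing constant in Line~\ref{line:primal} is at most $1-\eta W_t(x)+1/T\le e^{-\eta W_t(x)+1/T}$, whence
\[
\eta\big(W_t(x)-Q_t(x,a)\big)\le\ln\frac{\pi_{t+1}(a|x)}{\pi_t(a|x)}+\frac1T.
\]
Summing over $t$ gives $\sum_t(W_t-Q_t)\le(\ln|A|+1)/\eta\le\iota/\eta$ at every pair.
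Therefore \eqref{eq:adv} is at most $L\iota/\eta=(1+\Lambda)\iota L^2\sqrt T\le(1+\Lambda)B$.
\end{proof}

\subsection{Regret and Violation of \texttt{CPD-PO}}\label{app:cpd}

In our notation, \texttt{CPD-PO} works as follows.
Let $\Lambda\coloneqq(L+1)/\rho$, $K_0\coloneqq T|X||A|$, and $K_i\coloneqq mK_0$ for $i\in[m]$.
After playing $\pi_t$, it forms the optimistic estimates
\[
\widetilde c_{t,i}\coloneqq\widehat c_{t+1,i}-\xi_{t,i}\in[-1,1],
\qquad
\xi_{t,i}\coloneqq\min\bigg\{1,\sqrt{\frac{4\ln(K_i/\delta)}{\max\{1,N_{t+1}\}}}\bigg\}.
\]
Let $z_{t,i}$ be the value of $\pi_t$ for $\widetilde c_{t,i}$, computed by dynamic programming under $\widehat P_{t+1}$.
For $i\in[m]$, the algorithm picks $\lambda_{t,i}\in\{0,\Lambda\}$ maximizing $\lambda_{t,i}(z_{t,i}-\alpha_i)$, so \eqref{eq:br} holds.
With $\lambda_{t,0}=1$, its loss is
\[
\ell_t=\sum_{i=0}^m\lambda_{t,i}\widetilde c_{t,i}+\Big(m\Lambda-1-\sum_{i=1}^m\lambda_{t,i}\frac{\alpha_i}{L}\Big).
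\]
The term in parentheses is the same at all pairs, so it cancels in $\Reg_T$.
The subroutine receives $\ell_t$ along the trajectory and returns $\pi_{t+1}$.

\begin{proof}[Proof of Theorem~\ref{thm:cpd}]
For a fixed pair, index $i$, and number of visits, the bound $|\widehat c_{t+1,i}-c_i|\le\xi_{t,i}$ fails with probability at most $2(\delta/K_i)^8$, by Hoeffding's inequality.
It is trivial at unvisited pairs, where $\xi_{t,i}=1$.
Also $\xi_{t,i}\le\sqrt{8\iota/(N_t+1)}\le3b_t$.
By a union bound, with probability at least $1-2\delta$, the event of Lemma~\ref{lem:conf} occurs and
\begin{equation}\label{eq:opt}
0\le c_i-\widetilde c_{t,i}\le6b_t\quad\text{for all }t\text{ and }i.
\end{equation}

Write $\beta_t\coloneqq V^{\pi_t}(b_t)$.
Let $W$ and $Q=\widetilde c_{t,i}+\widehat P_{t+1}W$ be the value functions that define $z_{t,i}=W(x_0)$.
Since $|W|\le L-1$ outside $X_0$, we may apply Lemma~\ref{lem:conf}(a) to $[W]^+$ and to $[-W]^+$.
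Subtracting gives $|(P-\widehat P_{t+1})W|\le2b_{t+1}\le2b_t$.
Identity~\eqref{eq:tele} then yields $|V^{\pi_t}(\widetilde c_{t,i})-z_{t,i}|\le2\beta_t$.
Together with \eqref{eq:opt}, this shows that
\[
V^{\pi_t}(c_i)\le z_{t,i}+8\beta_t,
\qquad
z_{t,i}-V^{\pi^*}(c_i)\le V^{\pi_t}(\widetilde c_{t,i})-V^{\pi^*}(\widetilde c_{t,i})+2\beta_t.
\]
Apply Lemma~\ref{lem:lag} with $\varepsilon=8\beta_t$ and sum over $t$.
Since $\Lambda-L/\rho=1/\rho$ and $1+m\Lambda\le3Lm/\rho$,
\[
R_T+\frac1\rho V_T\le\Reg_T+10(1+m\Lambda)\sum_{t=1}^T\beta_t\le\Reg_T+90\,\frac{Lm}{\rho}\,B.\qedhere
\]
\end{proof}

\end{document}
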